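\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\Crefname{claim}{Claim}{Claims}
\Crefname{problem}{Problem}{Problems}

\providecommand{\bydef}{\overset{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\F}{\mathcal{F}_{D,K}}
\newcommand{\ex}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Semidefinite Formulations of\\ Principal Component Analysis in Space Forms}
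\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) can be solved as an eigenequation or as a small semidefinite program over the Fantope, the convex hull of projection matrices. The second form underlies sparse, fair, and online PCA. Tabaghi \emph{et al.} showed that the eigenequation survives in every space form. We ask whether the semidefinite program does. In Euclidean and spherical spaces of dimension $D$, it has size $O(D)$. For $K$-dimensional subspaces of hyperbolic space, we prove that the smallest semidefinite description of the Fantope has size between $\binom{D-1}{K}$ and $\binom{D+2}{2}\binom{D-1}{K}$. This is exponential when $K$ is near $D/2$. The lower bound applies to every relaxation with a finite approximation ratio on positive semidefinite objectives, and the hard instances are weighted point sets with a single negative weight. With nonnegative weights the obstruction disappears: one semidefinite program of size $O(D^3)$ solves hyperbolic PCA exactly for all data sets.
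\end{abstract}

\begin{IEEEkeywords}
principal component analysis, hyperbolic spaces, semidefinite programming, extension complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} cost of principal component analysis (PCA) is a linear function of a projection matrix. It can therefore be minimized over the convex hull of all projection matrices of a given rank, a set known as the \emph{Fantope}. Two matrix inequalities and a trace condition describe this set~\cite{fan,overton}, so PCA is a small semidefinite program (SDP). Unlike the eigenequation, the SDP accepts additional convex penalties and constraints. Sparse~\cite{vu}, fair~\cite{samadi}, and online~\cite{warmuth} variants of PCA are built on it.

Several methods extend PCA to curved spaces, among them principal geodesic analysis (PGA)~\cite{fletcher} and HoroPCA~\cite{chami}. Tabaghi \emph{et al.}~\cite{tabaghi} found costs that retain its algebraic structure. They measure the distance $d$ from a point to a subspace by $\sin^2 d$ in spherical space and by $\sinh^2 d$ in hyperbolic space. The optimal subspaces then solve an eigenequation, which is Lorentzian in the hyperbolic case. Later work treats all curvatures in one formulation~\cite{pncc}.

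These costs are also linear in a matrix attached to the subspace, so each space form has its own Fantope. To our knowledge, the semidefinite description of the hyperbolic one has not been studied for general subspace dimension. The three eigenequations are so alike that one would expect three similar SDPs.

We show that the hyperbolic case is different. For $K$-dimensional subspaces of $\Hy^D$, the least size $m$ of a semidefinite description of the Fantope, with any number of auxiliary variables, satisfies
\begin{equation}\label{eq:main}
\binom{D-1}{K}\ \le\ m\ \le\ \binom{D+2}{2}\binom{D-1}{K}.
\end{equation}
For $K=\lfloor D/2\rfloor$, this gives $m=2^{D\pm O(\log D)}$, against at most $2D+2$ in the other two geometries. Allowing approximation does not weaken the lower bound. On the other hand, second-moment matrices of hyperbolic points see only part of the boundary of the Fantope, and we capture that part with an SDP of size $O(D^3)$.

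We first recall the Euclidean and spherical Fantopes (\Cref{sec:revisited}) and the language of semidefinite lifts (\Cref{sec:lifts}). We then describe the hyperbolic Fantope and establish \eqref{eq:main} (\Cref{sec:fantope}), and give the polynomial-size program (\Cref{sec:data}). The Appendix contains all proofs.

\subsection{Preliminaries and Notations}
Throughout, $1\le K\le D-1$, $K'\bydef D-K$, $n\bydef D-1$, and $[n]\bydef\{1,\dots,n\}$. We write $\Sym_m$ for the real symmetric $m\times m$ matrices. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, and $P_U$ is the orthogonal projection onto a Euclidean subspace $U$.

Let $e_0,\dots,e_D$ be the standard basis of $\R^{D+1}$, $J=\diag(-1,1,\dots,1)$, and $[x,y]=x^\top Jy$. We use curvature $-1$, so that $\Hy^D=\{x:[x,x]=-1,\ x_0>0\}$. Other curvatures differ by scaling. For $M,Q\in\Sym_{D+1}$, we let
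\[
[M,Q]\bydef\Tr(JMJQ),\qquad\text{so that}\qquad [xx^\top,yy^\top]=[x,y]^2,\quad [J,xx^\top]=[x,x].
\]
A \emph{Lorentz transformation} is a matrix $L$ with $L^\top JL=J$ and $L_{00}>0$. The action $M\mapsto LML^\top$ fixes $J$ and preserves this pairing.

On the exterior algebra of a Euclidean space, let $\ex_v\omega=v\wedge\omega$ and let $\iota_v$ be the adjoint of $\ex_v$. Then
\begin{equation}\label{eq:car}
\ex_u\ex_v=-\ex_v\ex_u,\qquad \iota_u\ex_v+\ex_v\iota_u=\langle u,v\rangle,\qquad \|\ex_v\omega\|^2+\|\iota_v\omega\|^2=\|v\|^2\|\omega\|^2 .
\end{equation}
The \emph{Pl\"ucker vector} $\omega_U$ is the wedge product of an orthonormal basis of $U$, with either sign. It satisfies $\|\iota_v\omega_U\|=\|P_Uv\|$ and $\|\ex_v\omega_U\|=\|P_{U^\perp}v\|$.

\section{The Fantope --- Revisited}\label{sec:revisited}
Let $A$ be a $K$-dimensional great subsphere of the unit sphere $\mathbb{S}^D$. Then $\sin^2d(x,A)=x^\top Qx$, where $Q$ is the rank-$K'$ projection onto the orthogonal complement of the span of $A$. These matrices have the convex hull~\cite{overton}
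\begin{equation}\label{eq:spherical}
\{Q\in\Sym_{D+1}:\ 0\preceq Q\preceq I,\ \Tr Q=K'\}.
\end{equation}
For an affine subspace $A=p+H$ of $\R^D$, we have $d(x,A)^2=\hat x^\top Q\hat x$, where $\hat x=(1,x)$ and $Q=(-p\ \ I)^\top P_{H^\perp}(-p\ \ I)$. This family is unbounded, but its convex hull is just as simple.

\begin{claim}\label{cl:euclid}
The closed convex hull of the Euclidean matrices $Q$ is $\{Q\succeq0:\ P\preceq I,\ \Tr P=K'\}$, where $P$ is the lower-right $D\times D$ block of $Q$.
\end{claim}

\section{Semidefinite Lifts}\label{sec:lifts}
To compare formulations, we count the rows of their matrix inequalities.

\begin{definition}
A subset $\mathcal R$ of a finite-dimensional real vector space $\mathcal E$ has a \emph{lift of size $m$} if, for some affine subspace $\mathcal L\subseteq\mathcal E\times\Sym_m$,
\[
\mathcal R=\{Q\in\mathcal E:\ (Q,Y)\in\mathcal L\text{ for some }Y\succeq0\}.
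\]
\end{definition}

Any system of linear matrix inequalities with $m$ rows in total gives such a lift. Auxiliary variables and linear equations are free. The spherical and Euclidean Fantopes thus have lifts of sizes $2D+2$ and $2D+1$.

Lifts correspond to certificates of nonnegativity. This principle is known~\cite{gouveia,scheiderer}, and we use the following version, which allows unbounded sets.

\begin{proposition}\label{prop:lifts}
(a) Let $\mathcal R\ne\emptyset$ have a lift of size $m$. There is a semialgebraic map $Q\mapsto Y(Q)\succeq0$ from $\mathcal R$ to $\Sym_m$ with the following property. For every affine function $\phi$ bounded below on $\mathcal R$, some $G\succeq0$ satisfies $\phi(Q)-\inf_{\mathcal R}\phi=\Tr(GY(Q))$ for all $Q\in\mathcal R$.

(b) Let $(Q_\theta,Y_\theta)\in\mathcal E\times\Sym_m$ be any nonempty family with $Y_\theta\succeq0$. Call an affine function $\phi$ \emph{certified} if some $G\succeq0$ satisfies $\phi(Q_\theta)=\Tr(GY_\theta)$ for all $\theta$. Then $\{Q:\phi(Q)\ge0\text{ for all certified }\phi\}$ is a closed convex set that contains every $Q_\theta$ and has a lift of size $m$.
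\end{proposition}

\section{The Hyperbolic Fantope}\label{sec:fantope}
Let $\mathcal A_K$ be the set of $K$-dimensional hyperbolic affine subspaces $A=\Hy^D\cap(p\oplus H)$, where $p\in\Hy^D$ and $H\subseteq T_p\Hy^D$. Take orthonormal bases $h_1,\dots,h_K$ of $H$ and $h'_1,\dots,h'_{K'}$ of $H^\perp\subseteq T_p\Hy^D$. The matrix
\begin{equation}\label{eq:normal}
Q_A\bydef\sum_{k\in[K']}h'_k{h'_k}^{\top}=J+pp^\top-\sum_{k\in[K]}h_kh_k^\top
\end{equation}
depends only on $A$. We call it the \emph{normal matrix} of $A$. By \cite[Prop.~5]{tabaghi}, $\sinh^2d(x,A)=[xx^\top,Q_A]$. The hyperbolic PCA cost of points $\mathcal X=\{x_1,\dots,x_N\}$, with weights $w_i\ge0$ that sum to one, is therefore
\[
\cost(A|\mathcal X)=\sum_iw_i\sinh^2d(x_i,A)=[C_x,Q_A],\qquad C_x\bydef\sum_iw_ix_ix_i^\top .
\]
We call any such $C_x$ a \emph{second-moment matrix}.

\begin{definition}
The \emph{hyperbolic Fantope} $\F$ is the closed convex hull of $\{Q_A:A\in\mathcal A_K\}$. A \emph{relaxation} is any convex set that contains these normal matrices. For $M\in\Sym_{D+1}$, we let $\opt(M)\bydef\inf_{A\in\mathcal A_K}[M,Q_A]$.
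\end{definition}

\begin{problem}\label{prob:main}
Decide whether $\F$ has a lift, and find the least possible size.
\end{problem}

\subsection{Spectrum in Lorentzian spaces}
\begin{claim}\label{cl:diag}
Let $M$ be positive definite or a second-moment matrix. There is a Lorentz transformation $L$ such that
\begin{equation}\label{eq:spectrum}
M=L\diag(\lambda_0,\lambda_1,\dots,\lambda_D)L^\top,\qquad \lambda_0\ge0,\quad \lambda_1\ge\dots\ge\lambda_D\ge0 .
\end{equation}
For a second-moment matrix, $\lambda_0=1+\lambda_1+\dots+\lambda_D$.
\end{claim}

The $\lambda_i$ are the $J$-eigenvalues of~\cite{tabaghi}. Equivalently, $-\lambda_0,\lambda_1,\dots,\lambda_D$ are the eigenvalues of $MJ$. For these matrices, $\opt(M)=\lambda_{K+1}+\dots+\lambda_D$; see \cite[Thm.~4]{tabaghi} and the trace minimization principle of Kova\v{c}-Striko and Veseli\'c~\cite{kovac}.

\begin{example}
The direct translation of \eqref{eq:spherical} fails. The constraints $Q\succeq0$ and $[J,Q]=K'$ are valid, but alone they give the value $K'\lambda_D$. The bound $Q\preceq I$ would become an upper bound of one on the $J$-eigenvalues, and averaging does not preserve it. Indeed, the hyperplanes with normals $\pm\sinh(\rho)e_0+\cosh(\rho)e_1$ have the average normal matrix $\diag(\sinh^2\rho,\cosh^2\rho,0,\dots,0)$.
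\end{example}

\subsection{Affine subspaces as hemispheres}
In the upper half-space model, a generic affine subspace is a hemisphere. It has a center $c\in\R^n$, a radius $r>0$, and a space of horizontal directions $U\subseteq\R^n$. To write it on the hyperboloid, let
\[
p(c,r)=\frac1{2r}\big(1+\|c\|^2+r^2,\ 2c,\ 1-\|c\|^2-r^2\big),\qquad h(c,u)=\big(\langle c,u\rangle,\ u,\ -\langle c,u\rangle\big).
\]
We denote by $A(c,r,U)$ the affine subspace with base point $p(c,r)$ and tangent subspace $\{h(c,u):u\in U\}$. It has the same dimension as $U$.

\begin{claim}\label{cl:pairing}
In each dimension from $0$ to $D-1$, the normal matrices of the subspaces $A(c,r,U)$ are dense among all normal matrices. Let $A=A(c,r,U)\in\mathcal A_K$, $B=A(c',t,V)$, and $z=c-c'$. Then $[Q_B,Q_A]=K'-\dim B+\Phi/(4r^2t^2)$, where
\begin{equation}\label{eq:phi}
\Phi=(\|z\|^2-r^2-t^2)^2+4r^2\|P_{U^\perp}z\|^2+4t^2\|P_{V^\perp}z\|^2+4r^2t^2\big(\Tr(P_UP_V)-1\big).
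\end{equation}
\end{claim}

Both bounds in \eqref{eq:main} come from this quartic. Its last term can be negative. Nevertheless, $\Phi$ becomes a sum of squares when we use the Pl\"ucker coordinates of $U$. Let $\mathbf y(c,r,U)$ be the vector of all products of $r^{-1}$, a monomial of degree at most two in $(c,r)$, and a coordinate of $\omega_U$. It has $\binom{D+2}{2}\binom{D-1}{K}$ entries.

\begin{proposition}\label{prop:sos}
Fix $B=A(c',t,V)$ and $v\in\R^{D+1}$. As functions of $A=A(c,r,U)\in\mathcal A_K$, both $[Q_B,Q_A]-K'+\dim B$ and $[vv^\top,Q_A]$ are sums of squares of linear forms in $\mathbf y(c,r,U)$.
\end{proposition}

The resulting inequalities describe the Fantope. This description is the convex dual of the trace minimization principle.

\begin{proposition}\label{prop:description}
A matrix $Q$ belongs to $\F$ if and only if $Q\succeq0$, $[J,Q]=K'$, and
\begin{equation}\label{eq:facets}
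[Q_B,Q]\ge K'-\dim B\quad\text{for every affine subspace $B$ with }\dim B<K'.
\end{equation}
For $Q\succ0$ with $J$-eigenvalues $q_0,\dots,q_D$ and $[J,Q]=K'$, membership is equivalent to $\sum_{i\in[D]}\min(q_i,1)\ge K'$.
\end{proposition}

\subsection{Minimum size lifts}
\subsubsection{Review of existing work}
For compact symmetry groups, convex sets defined by eigenvalues are well understood. The sum of the $K$ largest eigenvalues of a symmetric matrix has a semidefinite representation of linear size~\cite{alizadeh}. Kobert and Scheiderer show that the convex hull of any orbit in a polar representation of a compact connected group is defined by a linear matrix inequality~\cite{kobert}. These results do not cover the Lorentz group.

The closest result is due to Hildebrand~\cite{hildebrand}, who gives a lift of size $O(D^2)$ for the cone of linear maps that send the Lorentz cone into itself. The dual cone is generated by the products $\ell_+\ell_-^\top$ of future null vectors. For a geodesic, \eqref{eq:normal} reads $Q_A=J+\frac12(\ell_+\ell_-^\top+\ell_-\ell_+^\top)$ with $\ell_\pm=p\pm h_1$. His theorem therefore yields a lift of $\mathcal F_{D,1}$, which is smaller than ours in that case.

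Lee \emph{et al.} proved superpolynomial lower bounds for lifts of combinatorial polytopes~\cite{lee}. Recent preprints give exponential bounds for constraint satisfaction~\cite{kothari} and for the perfect matching polytope~\cite{matching}, over which optimization takes polynomial time. We do not use these results. Our starting point is the method of Scheiderer~\cite{scheiderer}, who shows that certain convex sets have no lift at all. He turns a lift into sums of squares and examines them in an infinitesimal neighborhood of a generic point. We magnify at a point of the ideal boundary of $\Hy^D$ and extract a bound on the size.

\subsubsection{Nearly matching bounds}
The hard objectives are the matrices $Q_B$ with $\dim B=K'-1$. Each has the form
\begin{equation}\label{eq:hard}
M=v_1v_1^\top+\dots+v_{K+1}v_{K+1}^\top,
\end{equation}
where $v_1,\dots,v_{K+1}$ are orthonormal tangent vectors at a point $p$. We have $\opt(M)=1$: inequality \eqref{eq:facets} gives the lower bound, and the subspace through $p$ tangent to $v_1,\dots,v_K$ attains it. No small relaxation can keep these values away from zero.

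\begin{theorem}\label{thm:lower}
Let $\mathcal R$ be a relaxation with a lift of size $m$. Suppose there is $\delta>0$ such that $[M,Q]\ge\delta$ for all $Q\in\mathcal R$ and all $M$ of the form \eqref{eq:hard}. Then $m\ge\binom{D-1}{K}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
The Fantope $\F$ has a lift of size $\binom{D+2}{2}\binom{D-1}{K}$ and no lift of size less than $\binom{D-1}{K}$.
\end{theorem}

This solves \Cref{prob:main} up to a factor of $O(D^2)$, for every $K$. For $D=100$ and $K=10$, any lift has more than $10^{13}$ rows, whereas $202$ suffice on the sphere. The constant $\delta$ in \Cref{thm:lower} may depend on $D$ and $K$ in any way.

The idea of the lower bound is visible in \eqref{eq:phi}. Let $S,T\subseteq[n]$ have $K$ elements each. Let $U$ and $V$ be the coordinate subspaces indexed by $S$ and $[n]\setminus T$, and put $z=\zeta e_i$. Then
\[
\Phi=\begin{cases}(\zeta^2-r^2-t^2)^2+4(|S\setminus T|-1)r^2t^2,& S\ne T,\ i\in S\setminus T,\\ (\zeta^2-r^2+t^2)^2,& S=T,\ i\in S.\end{cases}
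\]
Inside the square, $r^2$ and $t^2$ have opposite signs exactly when $S=T$. We show that the certificates supplied by any lift reproduce this pattern under magnification. Comparing the two coefficients then factors an invertible diagonal matrix of order $\binom nK$ through $\R^m$.

The same bound applies to the Lorentzian analogue of Ky Fan's eigenvalue sum.

\begin{corollary}\label{cor:kyfan}
Let $\delta>0$ and let $g$ satisfy $\delta\opt(M)\le g(M)\le\opt(M)$ for all $M\succeq0$. Every lift of $\{(M,s):M\succeq0,\ s\le g(M)\}$ has size at least $\binom{D-1}{K}$.
\end{corollary}

\begin{example}\label{ex:contrast}
The objectives \eqref{eq:hard} have a statistical meaning. Let $\mathcal X$ consist of the $2K+2$ equally weighted points $\sqrt2\,p\pm v_i\in\Hy^D$. Up to scale, $M$ is the tangent covariance that PGA forms from $\mathcal X$. Moreover, $M=(K+1)(C_x-2pp^\top)$, so
\[
[M,Q_A]=(K+1)\big(\cost(A|\mathcal X)-2\cost(A|\{p\})\big).
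\]
This is the hyperbolic form of contrastive PCA~\cite{abid} with one background point.
\end{example}

\begin{remark}
\Cref{thm:lower} concerns formulations whose feasible set is fixed before the objective is known, as in \eqref{eq:spherical}. It does not make any individual instance hard. The proof uses subspaces arbitrarily far from the origin, although \Cref{cl:euclid} shows that unboundedness alone does not force large lifts. We do not determine the size needed for subspaces that meet a ball of a given radius.
\end{remark}

\section{Hyperbolic PCA as a Semidefinite Program}\label{sec:data}
The negative weight in \Cref{ex:contrast} is essential. The hard objectives have $\lambda_0=0$, whereas $\lambda_0$ exceeds the sum of all other $J$-eigenvalues for a second-moment matrix. This gap permits much shorter certificates.

\begin{theorem}\label{thm:data}
For every $D$ and $K$, there is a relaxation $\mathcal R_{D,K}$ with a lift of size at most $22D^3$ such that
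\[
\min_{Q\in\mathcal R_{D,K}}[M,Q]=\opt(M)=\lambda_{K+1}+\dots+\lambda_D
\]
for every $M$ of the form \eqref{eq:spectrum} with $\lambda_0\ge\lambda_1+\dots+\lambda_K$. This includes every second-moment matrix $C_x$. If $C_x\succ0$ and $\lambda_K>\lambda_{K+1}$, the only minimizer is the normal matrix of the optimal affine subspace.
\end{theorem}

The lift is a Gram matrix of vectors obtained from $p\wedge h_1\wedge\dots\wedge h_K$ by at most three exterior or interior products. The same device gives the three-body positivity conditions for fermionic density matrices~\cite{mazziotti}.

As an application, the convex relaxation of min--max fair PCA~\cite{samadi} has a hyperbolic counterpart of polynomial size.

\begin{corollary}\label{cor:fair}
For second-moment matrices $C_1,\dots,C_s$, we have
\[
\inf_{Q\in\mathcal R_{D,K}}\max_{j\in[s]}[C_j,Q]=\inf_{Q\in\F}\max_{j\in[s]}[C_j,Q].
\]
\end{corollary}

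The right-hand side is the infimum, over random $K$-dimensional subspaces, of the largest expected cost among the $s$ groups.

\begin{remark}
We do not claim that the cubic size is optimal. For a single data set without constraints, the eigenequation of~\cite{tabaghi} remains the faster method.
\end{remark}

\section*{Appendix}
\setcounter{subsubsection}{0}
We use one fact about closed convex sets twice. If such a set contains points $Q_j$, and $\eta_jQ_j\to Z$ for some $\eta_j\downarrow0$, then $Z$ is a recession direction. Indeed, $Q+sZ=\lim_j\big((1-s\eta_j)Q+s\eta_jQ_j\big)$ for all $s\ge0$.

\subsubsection{\Cref{cl:euclid}}
The stated set is closed and convex, and it contains the matrix of every affine subspace. Conversely, let $Q$ belong to it. Taking a Schur complement gives $Q=(-p\ \ I)^\top P(-p\ \ I)+se_0e_0^\top$ for some $p\in\R^D$ and $s\ge0$. The first term lies in the convex hull because $P$ is a convex combination of rank-$K'$ projections. Translating a subspace to infinity along a normal shows that $e_0e_0^\top$ is a recession direction.

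\subsubsection{\Cref{cl:diag}}
The function $p\mapsto[M,pp^\top]$ tends to infinity as $p$ leaves compact subsets of $\Hy^D$. This is clear for $M\succ0$, and for $M=C_x$ the function equals $\sum_iw_i\cosh^2d(x_i,p)$. Move a minimizer to $e_0$ by a Lorentz transformation. Stationarity gives $M_{0i}=0$ for $i\in[D]$, and an orthogonal matrix diagonalizes the remaining block. The entries are nonnegative since $M\succeq0$. The last statement is the identity $[J,C_x]=-1$.

\subsubsection{\Cref{cl:pairing}}
Let $\ell=e_0-e_D$. With $z=c-c'$, direct computation gives
\begin{equation}\label{eq:products}
\begin{gathered}
{[p(c,r),p(c',t)]}=-\frac{\|z\|^2+r^2+t^2}{2rt},\qquad [p(c,r),h(c',u)]=\frac{\langle z,u\rangle}{r},\\
[h(c,u),h(c',u')]=\langle u,u'\rangle,\qquad [p(c,r),\ell]=-\frac1r,\qquad [h(c,u),\ell]=0 .
\end{gathered}
\end{equation}
The map $(c,r)\mapsto p(c,r)$ is the half-space parametrization of $\Hy^D$. By \eqref{eq:products}, $u\mapsto h(c,u)$ is an isometry from $\R^n$ onto the $J$-orthogonal complement of $\{p(c,r),\ell\}$.

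Let $W$ be the span of an affine subspace $A$ and suppose $\ell\notin W$. Write $\ell=w+w'$, where $w\in W$ and $w'\ne0$ is $J$-orthogonal to $W$. Then $[w,w]=-[w',w']<0$, so a multiple of $w$ is a point $p(c,r)\in A$. The tangent space of $A$ at this point is $J$-orthogonal to $w$ and $w'$, hence to $\ell$. Thus $A=A(c,r,U)$ for some $U$. If $\ell\in W\ne\R^{D+1}$, there are Lorentz transformations $L$ arbitrarily close to the identity with $\ell\notin LW$, because the null vectors near $\ell$ span $\R^{D+1}$. This proves density.

Put $E_A=Q_A-J$. Since $[J,J]=D+1$ and $[J,E_A]=-1-\dim A$, we have $[Q_B,Q_A]=K'-\dim B-1+[E_B,E_A]$. By \eqref{eq:normal} and \eqref{eq:products},
\[
[E_B,E_A]=\frac{(\|z\|^2+r^2+t^2)^2}{4r^2t^2}-\frac{\|P_Uz\|^2}{t^2}-\frac{\|P_Vz\|^2}{r^2}+\Tr(P_UP_V).
\]
Now substitute $(\|z\|^2+r^2+t^2)^2=(\|z\|^2-r^2-t^2)^2+4(r^2+t^2)\|z\|^2$.

\subsubsection{\Cref{prop:lifts}}
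(a) Among the feasible pairs $(Q,Y)\in\mathcal L$, choose one for which $Y$ has maximal rank. By convexity, its range contains the range of every feasible $Y$. After restricting to this range, we may assume that some feasible $Y$ is positive definite. We restore the size at the end by padding with zeros. Slater's condition now holds, so the dual of the problem of minimizing $\phi$ attains the value $\inf_{\mathcal R}\phi$. That is, for some $G\succeq0$, the affine function $\phi(Q)-\Tr(GY)$ has infimum $\inf_{\mathcal R}\phi$ on $\mathcal L$. An affine function bounded below on an affine space is constant. Finally, let $Y(Q)$ be the feasible matrix of least norm above $Q$. This map is semialgebraic by the Tarski--Seidenberg theorem.

(b) The set is an intersection of closed half-spaces that contain every $Q_\theta$. By definition, the cone $\mathcal C$ of certified functions has a lift of size $m$. Apply (a) to $\mathcal C$ to obtain a map $\phi\mapsto Z(\phi)\succeq0$. If $\phi(Q)\ge0$ on $\mathcal C$, then the linear function $\phi\mapsto\phi(Q)$ has infimum zero on $\mathcal C$. Hence some $Y\succeq0$ satisfies $\phi(Q)=\Tr(YZ(\phi))$ for all $\phi\in\mathcal C$. Conversely, these equations and $Y\succeq0$ imply $\phi(Q)\ge0$. The equations are affine in $(Q,Y)$, so they define a lift.

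\subsubsection{\Cref{prop:sos}}
Write $z=a+b$ with $a\in V^\perp$ and $b\in V$. Decompose $\omega=\omega_U$ orthogonally as $\sum_j\omega_j$, where $\omega_j\in\bigwedge^jV\wedge\bigwedge^{K-j}V^\perp$, and let $\omega_j=0$ outside $0\le j\le K$. Summing $\|\iota_u\omega\|^2$ over an orthonormal basis of $V$ gives $\Tr(P_UP_V)=\sum_jj\|\omega_j\|^2$. Also,
\[
\|P_{U^\perp}z\|^2=\|\ex_z\omega\|^2=\sum_j\|\ex_a\omega_j+\ex_b\omega_{j-1}\|^2 .
\]
Let $\alpha=\|a\|^2$, $\beta=\|b\|^2$, $w=\beta-r^2-t^2$, and $\mu=(w+\alpha)^2+4t^2\alpha$. Since $\|\omega\|=1$, equation \eqref{eq:phi} becomes
\begin{equation}\label{eq:split}
\Phi=\Theta+\sum_{j\ge2}\big(\mu+4(j-1)r^2t^2\big)\|\omega_j\|^2+4r^2\sum_{j\ne1}\|\ex_a\omega_j+\ex_b\omega_{j-1}\|^2,
\end{equation}
where $\Theta=(\mu-4r^2t^2)\|\omega_0\|^2+\mu\|\omega_1\|^2+4r^2\|\ex_a\omega_1+\ex_b\omega_0\|^2$.

\begin{lemma}\label{lem:identity}
We have
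\begin{align*}
\Theta={}&\big\|(w-\alpha+2r^2)\omega_0-2\ex_a\iota_b\omega_1\big\|^2+\big\|(w+\alpha)\omega_1-2\iota_a\ex_a\omega_1+2\ex_b\iota_a\omega_0\big\|^2\\
&+4\|\ex_b\ex_a\omega_0\|^2+4\|\ex_b\ex_a\omega_1\|^2+4t^2\|\iota_a\omega_1\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
We use \eqref{eq:car} throughout. Since $a\perp b$, each of $\ex_a,\iota_a$ anticommutes with each of $\ex_b,\iota_b$. We also have $\iota_b\omega_0=0$.

The terms quadratic in $\omega_0$ are $(\mu-4r^2t^2+4r^2\beta)\|\omega_0\|^2$ on the left and $\big((w-\alpha+2r^2)^2+4\alpha\beta\big)\|\omega_0\|^2$ on the right. They agree because
\[
(w-\alpha+2r^2)^2+4\alpha\beta=(w+\alpha)^2+4\alpha(\beta-w-r^2)+4r^2(w+r^2)=\mu+4r^2(\beta-t^2).
\]
Put $\eta=\ex_a\omega_1$, so that $\|\iota_a\eta\|^2=\alpha\|\eta\|^2$. The terms quadratic in $\omega_1$ on the right are
\[
4\|\iota_b\eta\|^2+\big((w+\alpha)^2\|\omega_1\|^2-4w\|\eta\|^2\big)+4\|\ex_b\eta\|^2+4t^2\big(\alpha\|\omega_1\|^2-\|\eta\|^2\big)=\mu\|\omega_1\|^2+4r^2\|\eta\|^2,
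\]
as on the left. For the cross terms, let $X=\langle\omega_1,\ex_b\iota_a\omega_0\rangle$. The left side gives $8r^2\langle\ex_a\omega_1,\ex_b\omega_0\rangle=-8r^2X$. Since $\iota_a\ex_a\ex_b\iota_a=\alpha\,\ex_b\iota_a$, the right side gives $-4(w-\alpha+2r^2)X+4(w+\alpha)X-8\alpha X=-8r^2X$.
\end{proof}

For fixed $B$, the vectors $a$ and $b$ are affine in $c$, and each $\omega_j$ is linear in $\omega$. By \eqref{eq:split} and \Cref{lem:identity}, $\Phi$ is a sum of squares of expressions that are linear in $\omega$ and of degree at most two in $(c,r)$. Dividing by $4r^2t^2$ proves the first statement.

For the second, \eqref{eq:products} shows that an orthonormal basis of normals to $A$ consists of $p(c,r)-r\ell$ and the vectors $h(c,u)$, with $u$ in an orthonormal basis of $U^\perp$. We have $[v,h(c,u)]=\langle g(c),u\rangle$ for an affine map $g$. Therefore
\[
[vv^\top,Q_A]=[v,p(c,r)-r\ell]^2\,\|\omega\|^2+\|\ex_{g(c)}\omega\|^2,
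\]
which has the required form.

\subsubsection{\Cref{prop:description}}
The conditions define a closed convex set that is invariant under Lorentz transformations. It contains every $Q_A$ by \Cref{prop:sos} and the density in \Cref{cl:pairing}. Hence it contains $\F$.

Conversely, let $Q$ satisfy the conditions. They persist when we add a positive multiple of $\diag(D,1,\dots,1)$. Since $\F$ is closed, we may assume $Q\succ0$, and by \Cref{cl:diag} we may assume $Q=\diag(q_0,\dots,q_D)$. For every $T\subseteq[D]$, we have $\sum_{i\in T}q_i\ge|T|-K$. This is trivial when $|T|\le K$. Otherwise it is \eqref{eq:facets} for the subspace with normals $e_i$, $i\in T$. Taking $T=\{i\in[D]:q_i<1\}$ gives $\sum_{i\in[D]}\min(q_i,1)\ge K'$.

It remains to show that this inequality and $[J,Q]=K'$ imply $Q\in\F$. Choose $0\le u_i\le\min(q_i,1)$ with $\sum_iu_i=K'$. The trace condition gives $q_0=\sum_i(q_i-u_i)$, so
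\[
Q=\diag(0,u_1,\dots,u_D)+\sum_{i\in[D]}(q_i-u_i)(e_0e_0^\top+e_ie_i^\top).
\]
The first term is a convex combination of normal matrices of coordinate subspaces. Next, take the two subspaces whose normals are $\pm\sinh(\rho)e_0+\cosh(\rho)e_i$ and $K'-1$ other coordinate vectors. Their average normal matrix, divided by $\cosh^2\rho$, tends to $e_0e_0^\top+e_ie_i^\top$ as $\rho\to\infty$. This is therefore a recession direction of $\F$, and $Q\in\F$.

\subsubsection{\Cref{thm:lower}}
By a \emph{Puiseux series} we mean a series $\sum f_{\nu,\kappa}z^\nu r^\kappa$ that converges absolutely for all small $z\in\R^n$ and small $r>0$. Here $\nu\in\mathbb Z_{\ge0}^n$, and the exponents $\kappa$ are rational numbers with a common denominator and a lower bound. The first lemma is the semialgebraic case of Puiseux's theorem with parameters~\cite{pawlucki}.

\begin{lemma}\label{lem:puiseux}
Given finitely many semialgebraic functions $f:\R^n\times(0,\infty)\to\R$, there is $c_0\in\R^n$ such that each $f(c_0+z,r)$ equals a Puiseux series for small $z$ and $r$.
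\end{lemma}
\begin{proof}
Outside the zero set of some nonzero polynomial in $(c,r)$, each $f$ is continuous and satisfies a polynomial equation $\Pi(c,r,f)=0$ of positive degree in the last variable~\cite[Ch.~2]{bochnak}. We may take $\Pi$ squarefree over $\R(c,r)$. Multiply together the exceptional polynomials, leading coefficients, and discriminants for all $f$. Write the product as $r^j\Delta(c,r)$ with $\Delta(\cdot,0)\not\equiv0$, and choose $c_0$ with $\Delta(c_0,0)\ne0$.

Take a small complex polydisc around $(c_0,0)$ and remove $\{r=0\}$. The roots of $\Pi$ form a finite unramified covering of this set, whose fundamental group is $\mathbb Z$. They become single-valued holomorphic functions after a substitution $r=\varrho^k$. The leading coefficient of $\Pi$ is a power of $r$ times a nonvanishing function, and its product with any root is bounded. So each root, multiplied by a power of $\varrho$, extends holomorphically across $\varrho=0$. The real points with $\varrho>0$ form a connected set, on which the continuous function $f$ coincides with one root.
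\end{proof}

\begin{lemma}\label{lem:zoom}
Let $f_1,f_2,\dots$ lie in a finite-dimensional space of Puiseux series, and let $t_j\downarrow0$. Suppose that $f_j(t_jz,t_jr)$ stays bounded as $j\to\infty$, for every $(z,r)\in\R^n\times(0,\infty)$. Then a subsequence of these functions converges, pointwise and coefficientwise, to a finite linear combination of monomials $z^\nu r^\kappa$.
\end{lemma}
\begin{proof}
The \emph{order} of a nonzero series is the least total degree $|\nu|+\kappa$ of its terms. Its \emph{initial form} is the finite sum of the terms of that degree. Choose a basis $u_1,\dots,u_s$ adapted to the filtration by order, so that the initial forms $\bar u_i$ are linearly independent. If $u_i$ has order $d_i$, then $u_{i,t}(z,r)\bydef t^{-d_i}u_i(tz,tr)$ tends to $\bar u_i$ as $t\downarrow0$, pointwise and coefficientwise. Write $f_j(t_jz,t_jr)=\sum_i\gamma_{ij}u_{i,t_j}(z,r)$. There are $s$ points at which the values of $\bar u_1,\dots,\bar u_s$ form an invertible matrix. Evaluating at these points shows that the $\gamma_{ij}$ are bounded. Pass to a subsequence along which they converge.
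\end{proof}

\emph{Step 1: Magnifying the certificates.} Let $Y(\cdot)$ be the map in \Cref{prop:lifts}(a). The sets $S$ and $T$ range over the $K$-element subsets of $[n]$, and $\R^S\subseteq\R^n$ is the coordinate subspace indexed by $S$. The $m\times m$ matrices
\[
R_S(c,r)\bydef2r\,Y\big(Q_{A(c,r,\R^S)}\big)^{1/2}
\]
have semialgebraic entries. Let $c_0$ be given by \Cref{lem:puiseux} for all these entries.

For $t>0$, the subspace $B=A(c_0,t,\R^{[n]\setminus T})$ has dimension $K'-1$, so $Q_B$ has the form \eqref{eq:hard}. Its infimum $\delta_{T,t}\bydef\inf_{Q\in\mathcal R}[Q_B,Q]$ satisfies $\delta\le\delta_{T,t}\le\opt(Q_B)=1$. Choose $G_{T,t}\succeq0$ with $[Q_B,Q]-\delta_{T,t}=\Tr(G_{T,t}Y(Q))$ on $\mathcal R$, and define
\[
\Psi_{S,T,t}(z,r)\bydef t^{-1}G_{T,t}^{1/2}\,R_S(c_0+tz,tr).
\]
By \Cref{cl:pairing} and the homogeneity of $\Phi$ in $(z,r,t)$,
\begin{equation}\label{eq:norm}
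\|\Psi_{S,T,t}(z,r)\|^2=(\|z\|^2-r^2-1)^2+4r^2\sum_{i\notin S}z_i^2+4\sum_{i\in T}z_i^2+4r^2\big(|S\setminus T|-\delta_{T,t}\big).
\end{equation}
This is bounded in $t$. Moreover, each entry of $t^{-1}G_{T,t}^{1/2}R_S$ lies in the span of the entries of $R_S$. By \Cref{lem:zoom}, there is one sequence $t\downarrow0$ along which every $\Psi_{S,T,t}$ converges to a finite sum $\Psi_{S,T}$ of monomials with matrix coefficients, and every $\delta_{T,t}$ converges to some $\delta_T\ge\delta$. The limits also satisfy \eqref{eq:norm}.

\emph{Step 2: Comparing two coefficients.} Fix $S$ and $T$. Let $\Xi(r)=\Psi_{S,T}(0,r)$, and let $\Xi_0$ and $\Xi_2$ be its coefficients of $r^0$ and $r^2$. We show that
\begin{equation}\label{eq:pattern}
\Xi_0-\Xi_2\ne0\quad\text{if and only if}\quad S=T .
\end{equation}
Choose $i\in S$, with $i\notin T$ if $S\ne T$. On the line $z=\zeta e_i$, equation \eqref{eq:norm} gives
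\begin{equation}\label{eq:line}
\|\Psi_{S,T}(\zeta e_i,r)\|^2=\begin{cases}(\zeta^2-r^2-1)^2+4r^2(|S\setminus T|-\delta_T),&S\ne T,\\ (\zeta^2-r^2-1)^2+4\zeta^2-4\delta_Tr^2,&S=T.\end{cases}
\end{equation}
The part of $\Psi_{S,T}(\zeta e_i,r)$ of highest total degree has a nonzero squared norm, which no other term can cancel. The same holds for the part with the lowest exponent of $r$. Hence every monomial $\zeta^\nu r^\kappa$ that occurs has $\kappa\ge0$ and $\nu+\kappa\le2$. Thus
\[
\Psi_{S,T}(\zeta e_i,r)=\Gamma\zeta^2+\Upsilon(r)\zeta+\Xi(r),
\]
where $\Gamma$ is constant, and $\Upsilon$ and $\Xi$ contain only nonnegative powers of $r$. The part of total degree two has squared norm $(\zeta^2-r^2)^2$, so it vanishes at $\zeta=\pm r$. This gives $\|\Gamma\|=1$ and $\Xi_2=-\Gamma$.

Suppose $S\ne T$. Letting $r\downarrow0$ in \eqref{eq:line} gives $\|\Gamma\zeta^2+\Upsilon(0)\zeta+\Xi_0\|^2=(\zeta^2-1)^2$. This vanishes at $\zeta=\pm1$, so $\Xi_0=-\Gamma=\Xi_2$.

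Suppose $S=T$, and let $\xi(r)=\langle\Gamma,\Xi(r)\rangle$. The coefficients of $\zeta^2$ and $\zeta^0$ in \eqref{eq:line} give
\[
2\xi(r)+\|\Upsilon(r)\|^2=2-2r^2,\qquad \xi(r)^2\le\|\Xi(r)\|^2=(r^2+1)^2-4\delta_Tr^2 .
\]
Therefore
\[
r^2-\sqrt{(r^2+1)^2-4\delta_Tr^2}\ \le\ \xi(r)+r^2\ \le\ 1,
\]
and the left side tends to $2\delta_T-1$ as $r\to\infty$. The function $\xi(r)+r^2$ is a finite combination of nonnegative powers of $r$ and is bounded at infinity, so it equals its constant term $\langle\Gamma,\Xi_0\rangle$. It follows that $\langle\Gamma,\Xi_0\rangle\ge2\delta_T-1$, and hence $\langle\Gamma,\Xi_0-\Xi_2\rangle\ge2\delta_T>0$. This proves \eqref{eq:pattern}.

\emph{Step 3: Counting dimensions.} Write $\Delta_{S,T}$ for the matrix $\Xi_0-\Xi_2$. Let $R_S^{(0)}$ and $R_S^{(2)}$ be the coefficients of $r^0$ and $r^2$ in $R_S(c_0,r)$. Coefficientwise convergence gives
\[
\Delta_{S,T}=\lim_t\,G_{T,t}^{1/2}Z_{S,t},\qquad Z_{S,t}\bydef t^{-1}R_S^{(0)}-tR_S^{(2)} .
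\]
For each $S$, choose $a_S,b_S\in\R^m$ with $a_S^\top\Delta_{S,S}b_S=1$. The matrix with entries $\langle G_{T,t}^{1/2}a_T,\,Z_{S,t}b_S\rangle$, indexed by $(S,T)$, has rank at most $m$ for every $t$. By \eqref{eq:pattern}, it converges to the identity matrix of order $\binom nK$. Hence $m\ge\binom nK=\binom{D-1}{K}$.

\subsubsection{\Cref{thm:upper}}
Apply \Cref{prop:lifts}(b) to the pairs $(Q_{A(c,r,U)},\mathbf y\mathbf y^\top)$. The resulting set $\mathcal R$ has a lift of the stated size. It is closed and convex, so it contains $\F$ by \Cref{cl:pairing}. The functions $\pm([J,Q]-K')$ are certified by $G=0$. By \Cref{prop:sos}, every $Q\in\mathcal R$ is positive semidefinite and satisfies \eqref{eq:facets} for all $B=A(c',t,V)$. By density, it satisfies \eqref{eq:facets} for all $B$. \Cref{prop:description} then gives $\mathcal R=\F$. The lower bound is \Cref{thm:lower} with $\delta=1$.

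\subsubsection{\Cref{thm:data}}
Identify $\R^D$ with the span of $e_1,\dots,e_D$. For $A\in\mathcal A_K$, write
\[
p\wedge h_1\wedge\dots\wedge h_K=e_0\wedge\psi+\chi,\qquad \psi\in\textstyle\bigwedge^K\R^D,\quad\chi\in\bigwedge^{K+1}\R^D .
\]
Up to a common sign, $\psi$ and $\chi$ depend only on $A$. Take $p$ to be the point of $A$ closest to $e_0$. Then $H\subseteq\R^D$ and $p=\cosh(\rho)e_0+\sinh(\rho)v$ for a unit vector $v\in\R^D$ orthogonal to $H$. So $\psi=\cosh(\rho)\,\omega_H$ and $\chi=\sinh(\rho)\,v\wedge\omega_H$. By \eqref{eq:normal}, for every unit vector $u\in\R^D$,
\begin{equation}\label{eq:entries}
\|\psi\|^2-\|\chi\|^2=1,\qquad[e_0e_0^\top,Q_A]=\|\chi\|^2,\qquad[uu^\top,Q_A]=1-\|\iota_u\psi\|^2+\|\iota_u\chi\|^2 .
\end{equation}

Apply every word of length at most three in the $2D$ operators $\ex_{e_j},\iota_{e_j}$, $j\in[D]$, to $\psi$ and to $\chi$. Let $Y_A$ be the Gram matrix of the resulting vectors. Its size is $2(1+2D+4D^2+8D^3)\le22D^3$. Let $\mathcal R_{D,K}$ be the set that \Cref{prop:lifts}(b) associates with the pairs $(Q_A,Y_A)$. We show that $[M,Q]-\sum_{i>K}\lambda_i$ is certified.

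Every Lorentz transformation is a boost times an orthogonal matrix that fixes $e_0$. Hence there are a boost $L$ and an orthonormal basis $u_1,\dots,u_D$ of $\R^D$ such that $LML^\top=\lambda_0e_0e_0^\top+\sum_i\lambda_iu_iu_i^\top$. For some $s\in\R$ and some unit vector $u\in\R^D$, the boost acts by
\[
e_0\mapsto\cosh(s)e_0+\sinh(s)u,\qquad u\mapsto\sinh(s)e_0+\cosh(s)u,
\]
and it fixes the vectors orthogonal to both. It also fixes $e_0\wedge u$. Splitting $\psi$ and $\chi$ into the parts that do and do not contain $u$, we find that the subspace $LA$ has the components
\begin{equation}\label{eq:boost}
\tilde\psi=\psi+(\cosh s-1)\iota_u\ex_u\psi+\sinh(s)\,\iota_u\chi,\qquad
\tilde\chi=\chi+(\cosh s-1)\ex_u\iota_u\chi+\sinh(s)\,\ex_u\psi .
\end{equation}
Let $\Sigma=\lambda_1+\dots+\lambda_K$. Applying \eqref{eq:entries} to $LA$ gives
\[
[M,Q_A]-\sum_{i>K}\lambda_i=(\lambda_0-\Sigma)\|\tilde\chi\|^2+\sum_{i\in[D]}\lambda_i\|\iota_{u_i}\tilde\chi\|^2+\Big(\Sigma\|\tilde\psi\|^2-\sum_{i\in[D]}\lambda_i\|\iota_{u_i}\tilde\psi\|^2\Big).
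\]
By \eqref{eq:car} and $\sum_i\|\iota_{u_i}\tilde\psi\|^2=K\|\tilde\psi\|^2$, the last term equals
\[
\sum_{i\in[K]}(\lambda_i-\lambda_{K+1})\|\ex_{u_i}\tilde\psi\|^2+\sum_{i>K}(\lambda_{K+1}-\lambda_i)\|\iota_{u_i}\tilde\psi\|^2 .
\]
All coefficients are now nonnegative. By \eqref{eq:boost}, each squared norm equals $\gamma^\top Y_A\gamma$ for a vector $\gamma$ that depends on $M$ but not on $A$. This is the required certificate. The bound is attained when $LA$ passes through $e_0$ with tangent vectors $u_1,\dots,u_K$. Second-moment matrices satisfy the hypothesis by \Cref{cl:diag}.

Finally, let $C_x\succ0$ and $\lambda_K>\lambda_{K+1}$. Every $M$ near $C_x$ satisfies the hypothesis. On this neighborhood, $\opt(M)$ is the sum of a group of eigenvalues of $MJ$ that is separated from the others, so it is differentiable. A minimizer $Q$ for $C_x$ satisfies $[M,Q]\ge\opt(M)$ near $C_x$, with equality at $C_x$. Hence $[\,\cdot\,,Q]$ is the derivative of $\opt$ at $C_x$, and this determines $Q$.

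\subsubsection{\Cref{cor:kyfan}}
Suppose the set has a lift of size $m$. For each $A\in\mathcal A_K$, the function $(M,s)\mapsto[M,Q_A]-s$ is nonnegative on it and vanishes at $(0,0)$. By \Cref{prop:lifts}(a), it equals $\Tr(G_AY(M,s))$ for some $G_A\succeq0$. Apply \Cref{prop:lifts}(b) to the pairs $(Q_A,G_A)$. The matrix $Y(M,g(M))$ certifies $[M,Q]-g(M)$. We obtain a relaxation with a lift of size $m$ on which $[M,Q]\ge\delta\opt(M)$ for all $M\succeq0$, and \Cref{thm:lower} applies.

\subsubsection{\Cref{cor:fair}}
Write the maximum over $j$ as a maximum over probability vectors $\pi\in\R^s$. The simplex is compact, so the minimax theorem lets us exchange the infimum and the maximum. Each $\sum_j\pi_jC_j$ is a second-moment matrix. By \Cref{thm:data}, both sides equal $\max_\pi\opt\big(\sum_j\pi_jC_j\big)$.

\end{document}
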